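\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\P{{\mathcal P}}
\def\F{{\mathcal F}}
\def\G{{\mathcal G}}
\def\M{{\mathcal M}}
\DeclareMathOperator{\ES}{ES}
\DeclareMathOperator{\Ent}{Ent}

\title{A Kusuoka representation for tensorizing risk measures and divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A law invariant convex risk measure $\rho$ on $L^\infty$ is said to tensorize if $\rho(L^{-1}\sum X_i)\le\sum\rho(X_i)$ for some constant $L$ and all independent centered $X_i$. It is shown that this happens if and only if $\rho$ is equivalent, up to a constant rescaling of centered positions, to a supremum of mixtures from an explicit two-parameter family joining expected shortfall to the entropic risk measure. Consequently, if the divergence induced by $\rho$ is superadditive over the marginals of a product, it inherits every Brascamp--Lieb inequality of relative entropy, including Shearer's inequality and all strong data processing inequalities. The cost is a factor $108/\epsilon$, after a proportion $\epsilon$ of the reference measure is mixed into the first argument, and the order $1/\epsilon$ is optimal. Finally, concentration inequalities for $\rho$ tensorize along martingales, up to a constant, if and only if $\rho$ tensorizes and satisfies an approximate form of weak acceptance consistency.
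\end{abstract}

\maketitle

\section{Introduction}

This paper determines, up to constants, the law invariant risk measures whose concentration inequalities tensorize. The setting is that of Lacker \cite{lacker}. We fix a nonatomic standard Borel probability space $(\Omega,\F,P)$ and call $\rho:L^\infty\to\R$ a \emph{risk measure} if it is convex and nondecreasing, with $\rho(0)=0$ and $\rho(X+c)=\rho(X)+c$ for $c\in\R$. It is \emph{law invariant} if $\rho(X)$ depends only on the law of $X$. In that case, for a probability measure $\mu$ on a Polish space, we may set $\rho_\mu(f):=\rho(f(\xi))$, where $\xi$ has law $\mu$. The \emph{induced divergence} is
\[
\alpha(\nu|\mu):=\sup_f\left(\int f\,d\nu-\rho_\mu(f)\right),
\]
with $f$ ranging over bounded measurable functions.

Two examples should be kept in mind. The entropic risk measure $t\log\E[e^{X/t}]$ induces a multiple of the relative entropy $H$. The \emph{expected shortfall} at level $p\in(0,1]$ is
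\[
\ES_p(X):=\frac1p\max\{\E[UX]:0\le U\le1,\ \E U=p\}.
\]
Both are subadditive on independent sums, the first because exponential moments factorize and the second because it is subadditive on all sums.

The motivation given in \cite{lacker} is to carry concentration inequalities $\rho(\lambda X)\le\gamma(\lambda)$ from the factors of a product space to the product. For the entropic risk measure this is done with the chain rule. The substitute studied in \cite{lacker} is a one-sided chain rule for $\alpha$, dual to acceptance consistency of $\rho$, but this is only a sufficient condition and few examples were found. We start instead from the least one could ask. Say that $\rho$ is \emph{$L$-tensorizing}, for $L\ge1$, if
\begin{equation}\label{eq:tensor}
\rho\left(\frac1L\sum_{i=1}^nX_i\right)\le\sum_{i=1}^n\rho(X_i)
\end{equation}
for all $n$ and all independent centered $X_1,\dots,X_n\in L^\infty$. Say that $\rho$ \emph{tensorizes} if this holds for some $L$. For $L=1$ the dual form is
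\begin{equation}\label{eq:marginals}
\sum_{i=1}^n\alpha(\nu_i|\mu_i)\le\alpha(\nu|\mu_1\times\cdots\times\mu_n),
\end{equation}
where $\nu_i$ are the marginals of $\nu$. All acceptance consistent and all coherent law invariant risk measures are $1$-tensorizing.

Our main result is that every tensorizing risk measure is built from the optimized certainty equivalents
\begin{equation}\label{eq:psi}
\psi_{p,t}(X):=\inf_{y\in\R}\left(y+\frac tp\,\E\log\left(1-p+pe^{(X-y)/t}\right)\right),\qquad p\in(0,1],\ t>0.
\end{equation}
We call these \emph{logistic risk measures}. They tend to $\ES_p$ as $t\downarrow0$ and to the entropic risk measure as $p\downarrow0$. We prove that if $\rho$ is $L$-tensorizing, then there is a set $\M$ of probability measures such that, for every centered $X$,
\begin{equation}\label{eq:introrep}
\rho\left(\frac X{432L}\right)\le\sup_{m\in\M}\int\psi_{p,t}(X)\,m(dp,dt)\le\rho(X).
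\end{equation}
Conversely, any risk measure satisfying bounds of this form tensorizes. The penalty function of $\psi_{p,t}$ is a multiple of the mutual information between the state and a hidden bit. In this sense, tensorization can always be traced back to relative entropy.

It follows that \eqref{eq:marginals} implies far stronger inequalities. Suppose that kernels $K_j$ and weights $\theta_j$ satisfy
\begin{equation}\label{eq:BL}
\sum_j\theta_jH(\nu K_j|\mu K_j)\le H(\nu|\mu)\quad\text{for all }\nu.
\end{equation}
Shearer's inequality, hypercontractivity and strong data processing inequalities all have this form. We show that every divergence satisfying \eqref{eq:marginals} then obeys
\begin{equation}\label{eq:introBL}
\sum_j\theta_j\,\alpha\big((1-\epsilon)\nu K_j+\epsilon\mu K_j\,\big|\,\mu K_j\big)\le\frac{108}\epsilon\,\alpha(\nu|\mu),\qquad0<\epsilon<1.
\end{equation}
For nonlinear functions of independent variables one needs \eqref{eq:tensor} for martingale differences. We show that this holds, up to a constant, exactly when $\rho$ tensorizes and is approximately weakly acceptance consistent in the sense of Weber \cite{weber}.

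The closest earlier results concern the two ends of the family \eqref{eq:psi}. Kusuoka \cite{kusuoka} represented coherent law invariant risk measures as suprema of mixtures of expected shortfalls. Mu, Pomatto, Strack and Tamuz \cite{mpst}, following \cite{gklt}, proved without assuming convexity that monotone functionals which are exactly additive on independent sums are mixtures of entropic ones. A preprint version of \cite{mpst} also treats subadditive functionals that remain exactly additive on identically distributed summands. The representation \eqref{eq:introrep} requires neither this additivity nor positive homogeneity. Exact tensorization is known for the $\Phi$-entropies of Lata{\l}a and Oleszkiewicz \cite{lo,beigi-gohari}. The recent classification \cite{ccy} concerns a different property, namely an exact formula for an $f$-divergence between two product measures. For the rigidity of the exact chain rule, see \cite{ks,bps,hu-wang}.

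Several devices in the proofs are borrowed. Treating large and small values separately is standard in estimates for independent sums \cite{js,hms}, and Proposition \ref{pr:comparison} with unit weights is a relative of those estimates. Averaging over subfamilies goes back to Hoeffding and was developed by Janson \cite{janson}. The separation argument that produces the mixing measures is in the spirit of \cite{mpst}. The function in \eqref{eq:psi} is a familiar smoothing of expected shortfall in optimization; see, e.g., \cite{soma-yoshida}. The main new ingredient is Lemma \ref{le:key}, a converse to the superadditivity of mutual information in which the loss at each coordinate depends only on the information spent on the \emph{other} coordinates.

Some limitations should be stated. Our characterizations hold up to constants, and we do not describe the class of divergences satisfying Shearer's inequality exactly. A loss is unavoidable: for $\epsilon<1/4$ the factor in \eqref{eq:introBL} cannot be smaller than $1/(4\epsilon)$, and a $1$-tensorizing risk measure need not equal a supremum of logistic mixtures. The numerical constants have not been optimized.

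Section \ref{se:prelim} collects the duality results and the properties of $\psi_{p,t}$. Section \ref{se:main} proves \eqref{eq:introrep} and \eqref{eq:introBL}. Section \ref{se:further} treats arbitrary risk measures and martingales. Section \ref{se:examples} gives an explicit criterion for a class of $f$-divergences and two counterexamples. The appendix proves a domination lemma for martingales.

\section{Risk measures and divergences}\label{se:prelim}

From now on $\rho$ is a law invariant risk measure with induced divergence $\alpha$, and $L^\infty_0$ is the set of centered elements of $L^\infty$. For a Polish space $E$, write $\P(E)$ for its Borel probability measures and $B(E)$ for its bounded measurable functions. Law invariant functionals are applied to laws as well as to random variables.

We use standard facts about expected shortfall \cite{fs}. If $q_X$ is the quantile function of an integrable $X$, then
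\begin{equation}\label{eq:ESformulas}
\ES_p(X)=\frac1p\int_{1-p}^1q_X(u)\,du=\inf_{y\in\R}\left(y+\frac1p\E(X-y)^+\right).
\end{equation}
Thus $\ES_p$ is continuous and nonincreasing in $p$, sublinear in $X$, and concave in the law of $X$. It decreases under conditional expectation. Also, $X$ precedes $Y$ in the increasing convex order if and only if $\ES_p(X)\le\ES_p(Y)$ for all $p$. For centered $X$, replacing $U$ by $1-U$ gives
\begin{equation}\label{eq:reflection}
p\ES_p(X)=(1-p)\ES_{1-p}(-X).
\end{equation}

\begin{theorem}[\cite{kusuoka,frg,jst}]\label{th:kusuoka}
There is a function $\beta:\P((0,1])\to[0,\infty]$ such that
\[
\rho(X)=\sup_{w\in\P((0,1])}\left(\int\ES_p(X)\,w(dp)-\beta(w)\right),\qquad X\in L^\infty.
\]
\end{theorem}

In particular $\rho(X)\ge\E X$, so $\rho\ge0$ on $L^\infty_0$. We also need the duality formula of \cite[Section 2.1]{lacker}:
\begin{equation}\label{eq:duality}
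\rho_\mu(f)=\sup_{\nu\in\P(E)}\left(\int f\,d\nu-\alpha(\nu|\mu)\right),\qquad f\in B(E).
\end{equation}

\subsection{Brascamp--Lieb inequalities}

\begin{definition}
A \emph{Brascamp--Lieb datum} consists of a measure $\mu\in\P(E)$, finitely many kernels $K_j$ from $E$ to Polish spaces $E_j$, and weights $\theta_j>0$, such that \eqref{eq:BL} holds. A \emph{Shearer datum} consists of a finite product measure $\mu$, the projections $K_j$ onto sets of coordinates $A_j$, and weights $\theta_j>0$ with $\sum_{j:i\in A_j}\theta_j\le1$ for each coordinate $i$.
\end{definition}

Shearer's inequality for relative entropy says that every Shearer datum is a Brascamp--Lieb datum; see \cite{finner,mt}. When $\mu$ is understood, we write
\[
\nu_a:=(1-a)\mu+a\nu,\qquad a\in(0,1].
\]
The next lemma is the usual duality for such inequalities \cite{cce}.

\begin{lemma}\label{le:duality}
Fix a datum, $a\in(0,1]$ and $\delta>0$. The following are equivalent:
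\begin{enumerate}
\item $\rho_\mu(\delta a\sum_j\theta_jK_jf_j)\le\delta\sum_j\theta_j\rho_{\mu K_j}(f_j)$ whenever each $f_j\in B(E_j)$ is centered under $\mu K_j$.
\item $\delta\sum_j\theta_j\alpha(\nu_aK_j|\mu K_j)\le\alpha(\nu|\mu)$ for all $\nu\in\P(E)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For centered $f_j$ we have $a\int K_jf_j\,d\nu=\int f_j\,d(\nu_aK_j)$. By \eqref{eq:duality}, statement (1) therefore says that
\[
\delta\sum_j\theta_j\left(\int f_j\,d(\nu_aK_j)-\rho_{\mu K_j}(f_j)\right)\le\alpha(\nu|\mu)
\]
for all $\nu$ and all centered $f_j$. Adding a constant to $f_j$ does not change the left side. Taking suprema over the $f_j$ shows that this is equivalent to (2).
\end{proof}

\subsection{Logistic risk measures}

Note that $\psi_{1,t}(X)=\E X$. Fix $p\in(0,1)$, and define
\[
d(u|p):=u\log\frac up+(1-u)\log\frac{1-u}{1-p},\qquad h(p):=-p\log p-(1-p)\log(1-p).
\]
For a random variable $U\in[0,1]$ with $\E U=p$, let $I(U):=\E[d(U|p)]$. This is the mutual information between $\omega$ and a bit which equals one with conditional probability $U(\omega)$. Writing $\Ent(Z):=\E[Z\log Z]$ for a probability density $Z$, we have
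\begin{equation}\label{eq:I}
I(U)=p\Ent\left(\frac Up\right)+(1-p)\Ent\left(\frac{1-U}{1-p}\right),\qquad0\le I(U)\le h(p).
\end{equation}

\begin{lemma}\label{le:psi}
For $X\in L^\infty$ and $t>0$,
\begin{equation}\label{eq:psidual}
\psi_{p,t}(X)=\frac1p\max\{\E[UX]-tI(U):0\le U\le1,\ \E U=p\}.
\end{equation}
There is a maximizer $U^t$ which is a nondecreasing function of $X$, such that $I(U^t)$ is continuous in $t$ and tends to zero as $t\to\infty$. In particular, $\psi_{p,t}$ is a law invariant risk measure, it is nonincreasing in $t$, and
\begin{equation}\label{eq:chernoff}
\ES_p(X)\le\psi_{p,t}(X)+t\,h(p)/p.
\end{equation}
\end{lemma}

\begin{proof}
We have $\max_{u\in[0,1]}(ux-t\,d(u|p))=t\log(1-p+pe^{x/t})$. Applying this with $x=X-y$ shows that the right side of \eqref{eq:psidual} is at most the left. Equality holds for
\[
U^t=\frac{pe^{(X-y_t)/t}}{1-p+pe^{(X-y_t)/t}},
\]
where $y_t$ is the unique number for which $\E U^t=p$. We have $|y_t|\le\|X\|_\infty$, so uniqueness implies that $y_t$ is continuous in $t$. Hence $U^t$ is continuous in $L^\infty$ and tends uniformly to $p$ as $t\to\infty$. The remaining claims follow from \eqref{eq:psidual} and \eqref{eq:I}.
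\end{proof}

For a finitely supported probability measure $m$ on $(0,1]\times(0,\infty)$, and for a nonempty set $\M$ of such measures, define the law invariant risk measures
\[
\psi_m:=\int\psi_{p,t}\,m(dp,d t),\qquad\psi_\M:=\sup_{m\in\M}\psi_m.
\]

\begin{proposition}\label{pr:psiBL}
For every $\M$, every Brascamp--Lieb datum, and all $f_j\in B(E_j)$,
\[
(\psi_\M)_\mu\Big(\sum_j\theta_jK_jf_j\Big)\le\sum_j\theta_j(\psi_\M)_{\mu K_j}(f_j).
\]
\end{proposition}

\begin{proof}
The inequality is preserved by mixtures and suprema, and it is an equality for $\psi_{1,t}$. So it suffices to treat $\psi_{p,t}$ with $p<1$. Let $\xi$ have law $\mu$, and let $\xi_j$ have conditional law $K_j(\xi,\cdot)$ given $\xi$. Set $S=\sum_j\theta_j\E[f_j(\xi_j)|\xi]$. Let $U=u(\xi)$ be the maximizer in \eqref{eq:psidual} for $S$, and put $U_j=\E[U|\xi_j]$.

Apply \eqref{eq:BL} to the measures $u\mu/p$ and $(1-u)\mu/(1-p)$. By \eqref{eq:I}, this gives $\sum_j\theta_jI(U_j)\le I(U)$. Therefore
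\[
p\,\psi_{p,t}(S)\le\sum_j\theta_j\big(\E[U_jf_j(\xi_j)]-tI(U_j)\big)\le p\sum_j\theta_j\psi_{p,t}(f_j(\xi_j)).\qedhere
\]
\end{proof}

\section{Tensorization and logistic mixtures}\label{se:main}

Call two risk measures $\rho$ and $\rho'$ \emph{equivalent} if there is $C\ge1$ such that $\rho(X/C)\le\rho'(X)\le\rho(CX)$ for all $X\in L^\infty_0$. Equivalent risk measures yield the same concentration inequalities, up to a rescaling of $\lambda$.

\begin{theorem}\label{th:main}
The following are equivalent:
\begin{enumerate}
\item $\rho$ tensorizes.
\item There is $a\in(0,1]$ such that $\sum_j\theta_j\alpha(\nu_aK_j|\mu K_j)\le\alpha(\nu|\mu)$ for every Shearer datum and every $\nu$.
\item There is $a\in(0,1]$ such that the same inequality holds for every Brascamp--Lieb datum and every $\nu$.
\item $\rho$ is equivalent to $\psi_\M$ for some $\M$.
\end{enumerate}
\end{theorem}

The substance is the implication $(1)\Rightarrow(4)$, which we prove in a quantitative form. Throughout, $\kappa:=108$.

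\begin{theorem}\label{th:quant}
Suppose $\rho$ is $L$-tensorizing, and let $\M$ be the set of finitely supported probability measures $m$ with $\psi_m\le\rho$. Then, for all $X\in L^\infty_0$ and $0<\delta<1/\kappa$,
\begin{equation}\label{eq:quant}
\frac1\delta\,\rho\left(\frac{\delta(1-\kappa\delta)}LX\right)\le\psi_\M(X)\le\rho(X).
\end{equation}
\end{theorem}

\begin{corollary}\label{co:transfer}
Suppose $\rho$ is $L$-tensorizing. For every Brascamp--Lieb datum, every $\nu$, and every $\epsilon\in(0,1)$,
\[
\sum_j\theta_j\,\alpha\big(\nu_{(1-\epsilon)/L}K_j\,\big|\,\mu K_j\big)\le\frac\kappa\epsilon\,\alpha(\nu|\mu).
\]
\end{corollary}

For instance, suppose a Markov semigroup $(P_t)$ with invariant measure $\mu$ satisfies $H(\nu P_t|\mu)\le e^{-\lambda t}H(\nu|\mu)$ for all $\nu$ and $t$. Then every divergence with the property \eqref{eq:marginals} decays at the same rate, in the sense that $\alpha(\nu_{1/2}P_t|\mu)\le216e^{-\lambda t}\alpha(\nu|\mu)$.

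\subsection{Expected shortfall of independent sums}

We begin with a tail bound for densities.

\begin{lemma}\label{le:tail}
Let $0<p\le1/2$, $r=\log(1/p)$ and $s=p^{-1/2}$. Every probability density $Z$ satisfies
\[
\E[Z1_{\{Z\ge s\}}]\le\frac{27}{2r}\Ent(Z).
\]
\end{lemma}

\begin{proof}
Write $\Ent(Z)=\E[Z\log Z-Z+1]$. The integrand is nonnegative, and on $\{Z\ge s\}$ it is at least $Z(\log s-1+1/s)$. The ratio $(1-1/s)/\log s$ decreases in $s$ and is less than $0.85$ at $s=\sqrt2$. Hence $\log s-1+1/s\ge0.15\log s\ge2r/27$.
\end{proof}

If $U$ is a function of independent variables $X_i$, then its conditional expectations $U_i=\E[U|X_i]$ satisfy $\sum_iI(U_i)\le h(p)$. The next lemma is an approximate converse.

\begin{lemma}\label{le:key}
Let $p\in(0,1)$, and let $X_1,\dots,X_n\in L^\infty_0$ be independent. Let $U_i\in[0,1]$ be a nondecreasing function of $X_i$ with $\E U_i=p$. Then
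\[
p\ES_p\Big(\sum_iX_i\Big)\ge\sum_j\Big(1-\frac\kappa{h(p)}\sum_{i\ne j}I(U_i)\Big)\E[U_jX_j].
\]
\end{lemma}

\begin{proof}
By \eqref{eq:reflection}, the statement is unchanged when $(p,X_i,U_i)$ is replaced by $(1-p,-X_i,1-U_i)$. So assume $p\le1/2$. Let $r$ and $s$ be as in Lemma \ref{le:tail}, and put $M=s^2=1/p$ and $Z_i=U_i/p\in[0,M]$. Define
\[
\chi(z):=\frac{(z-s)^+}{M-s},\qquad W:=M-\prod_i\big(1-\chi(Z_i)\big)\Big(M-\prod_i(Z_i\wedge s)\Big)^+.
\]
The last bracket is a single factor, outside the first product. Then $0\le W\le M$. We show that $W$ is almost a probability density, and that its marginals increase almost as fast as the $Z_j$.

Fix $j$, and set
\[
\eta_j:=\frac{27}{h(p)}\sum_{i\ne j}I(U_i),\qquad\Pi:=\prod_{i\ne j}(1-\chi(Z_i)),\qquad R:=\prod_{i\ne j}(Z_i\wedge s),\qquad Y:=\prod_{i\ne j}Z_i.
\]
Since $p\le1/2$, we have $h(p)\le2pr$. With \eqref{eq:I} this gives $\Ent(Y)=\sum_{i\ne j}\Ent(Z_i)\le2r\eta_j/27$. By Lemma \ref{le:tail},
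\begin{equation}\label{eq:tails}
\sum_{i\ne j}\E[Z_i1_{\{Z_i>s\}}]\le\eta_j,\qquad\E[Y1_{\{Y>s\}}]\le\eta_j.
\end{equation}
Moreover $M\chi(z)\le z1_{\{z>s\}}$ on $[0,M]$, so
\begin{equation}\label{eq:Pi}
0\le M(1-\E\Pi)\le M\sum_{i\ne j}\E\chi(Z_i)\le\eta_j.
\end{equation}
By independence, $\E[W|X_j]=\varphi(Z_j)$, where
\[
\varphi(z):=M-(1-\chi(z))\,\E\big[\Pi\,(M-(z\wedge s)R)^+\big].
\]
This function is continuous and nondecreasing on $[0,M]$. It satisfies $\varphi(M)=M$, and $0\le\varphi(0)\le\eta_j$ by \eqref{eq:Pi}.

Consider first the interval $[0,s]$. Here the difference quotients of $\varphi$ are at most $\E R\le1$. Let $G$ be the event that $Y\le s$ and $Z_i\le s$ for all $i\ne j$. On $G$ we have $\Pi=1$, $R=Y$ and $sR\le M$. So the difference quotients are at least $\E[Y1_G]$. Since $\E[Y1_{\{Z_i>s\}}]=\E[Z_i1_{\{Z_i>s\}}]$, a union bound and \eqref{eq:tails} give $\E[Y1_G]\ge1-2\eta_j$.

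On $[s,M]$ the function $\varphi$ is affine. Because $1-\chi(z)$ is nonincreasing and $z\wedge s$ is nondecreasing, Chebyshev's association inequality in each factor gives $\E[\Pi R]\le\E\Pi\,\E R\le\E\Pi$. The slope is therefore
\[
\frac{\E[\Pi(M-sR)^+]}{M-s}\ge\frac{M\E\Pi-s\E[\Pi R]}{M-s}\ge\E\Pi\ge1-\eta_j.
\]

It follows that $\varphi(z)-(1-2\eta_j)^+z$ is nondecreasing on $[0,M]$. As $X_j$ is centered, another use of the association inequality gives
\begin{equation}\label{eq:gain}
\E[WX_j]\ge(1-2\eta_j)^+\,\E[Z_jX_j]\ge0.
\end{equation}
We also have $(1-2\eta_j)z\le\varphi(z)\le z+\eta_j$ on $[0,M]$; on $[s,M]$ the upper bound follows from its validity at the two endpoints. Hence $w:=\E W$ satisfies $|w-1|\le2\eta_j$, and this holds for every $j$.

Finally, put $\lambda=(1+|w-1|)^{-1}$ and $W'=1+\lambda(W-w)$. Then $\E W'=1$. We have $W'\ge0$ because $\lambda w\le1$. We have $W'\le M$ because $M\ge2$ implies $\lambda(M-w)\le M-1$. Since $\lambda\ge(1-2\eta_j)^+$ for each $j$, \eqref{eq:gain} yields
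\[
\ES_p\Big(\sum_iX_i\Big)\ge\E\Big[W'\sum_jX_j\Big]=\lambda\sum_j\E[WX_j]\ge\sum_j(1-4\eta_j)\E[Z_jX_j].
\]
This is the claim, as $4\cdot27=\kappa$.
\end{proof}

Now take $X_1,\dots,X_n\in L^\infty_0$, with no assumption on their joint law, and weights $\theta_j>0$. For $k\in\{0,1,\dots\}^n$, let $T_k$ be a sum of independent random variables, of which $k_j$ have the law of $X_j$. For $p\in(0,1)$ define
\begin{equation}\label{eq:Gamma}
\Gamma_p:=\inf_{t>0}\Big(\frac{t\,h(p)}p+\sum_j\theta_j\psi_{p,t}(X_j)\Big).
\end{equation}

\begin{proposition}\label{pr:comparison}
Let $0<\delta<1/\kappa$. Let $N=(N_1,\dots,N_n)$ have independent Poisson entries with means $\delta\theta_j$. Then, for every $p\in(0,1)$,
\[
\delta(1-\kappa\delta)\,\Gamma_p\le\sum_kP(N=k)\ES_p(T_k).
\]
If all $\delta\theta_j\le1$, the same holds for independent Bernoulli entries with these means.
\end{proposition}

\begin{proof}
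Let $U_j^t$ be the maximizer for $X_j$ given by Lemma \ref{le:psi}. Put
\[
a_j^t:=\E[U_j^tX_j]/p\ge0,\qquad J(t):=\sum_j\theta_jI(U^t_j).
\]
Apply Lemma \ref{le:key} to the summands of $T_k$ to get
\[
\ES_p(T_k)\ge\sum_jk_ja_j^t\Big(1-\frac\kappa{h(p)}\sum_i(k_i-1_{\{i=j\}})I(U_i^t)\Big).
\]
In both cases $\E[N_j(N_i-1_{\{i=j\}})]\le\delta^2\theta_i\theta_j$. So, whenever $J(t)\le h(p)$,
\begin{equation}\label{eq:averaged}
\sum_kP(N=k)\ES_p(T_k)\ge\delta(1-\kappa\delta)\sum_j\theta_ja_j^t.
\end{equation}
On the other hand,
\[
\sum_j\theta_ja_j^t=\sum_j\theta_j\psi_{p,t}(X_j)+\frac{tJ(t)}p\ge\Gamma_p-\frac tp\big(h(p)-J(t)\big).
\]
If $J(t)=h(p)$ for some $t$, use this $t$ in \eqref{eq:averaged}. Otherwise $J(t)<h(p)$ for all $t$, because $J$ is continuous and vanishes at infinity, and we let $t\downarrow0$.
\end{proof}

The expected shortfall in Proposition \ref{pr:comparison} is computed \emph{before} averaging over $N$. This is what allows us to apply \eqref{eq:tensor} to each $T_k$ separately.

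\subsection{Proof of Theorem \ref{th:quant}}

The set $\M$ is nonempty, since $\psi_{1,1}(X)=\E X\le\rho(X)$, and the second inequality in \eqref{eq:quant} holds by definition. Fix a nonzero $X\in L^\infty_0$ and $\eta>0$. Write $v=\psi_\M(X)$ and $b=\delta(1-\kappa\delta)$.

\emph{Step 1: Finitely many parameters.} There are a finitely supported $w\in\P((0,1])$ and a finite $\beta\ge0$ such that
\begin{equation}\label{eq:support}
\int\ES_p(Y)\,w(dp)-\beta\le\rho(Y)\quad\text{for all }Y\in L^\infty,
\end{equation}
with equality up to an error of at most $\eta$ at $Y=bX/L$. Indeed, take a nearly optimal measure in Theorem \ref{th:kusuoka} and push it forward by $p\mapsto\lceil lp\rceil/l$. Monotonicity of $\ES_p$ in $p$ preserves \eqref{eq:support}. By bounded convergence, the value at $bX/L$ converges as $l\to\infty$.

Let $\Lambda$ be the finite set consisting of $(1,1)$ and the points
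\[
\big(p,\ l\eta p/h(p)\big),\qquad p\in\operatorname{supp}(w)\setminus\{1\},\quad l=1,\dots,\lceil\|X\|_\infty/\eta\rceil.
\]

\emph{Step 2: Separation.} Let $\mathcal C\subset\R^\Lambda$ be the convex cone generated by the nonpositive orthant and the vectors $(\psi_{p,t}(Y)-\rho(Y))_{(p,t)\in\Lambda}$, for $Y\in L^\infty_0$. We claim that $x:=(\psi_{p,t}(X)-v)_{(p,t)\in\Lambda}$ lies in the closure of $\mathcal C$.

If not, some linear functional $m$ is nonpositive on $\mathcal C$ and positive at $x$. Its coefficients are nonnegative, so we may normalize it to a probability measure on $\Lambda$. Then $\psi_m\le\rho$ on $L^\infty_0$, and hence on $L^\infty$. Thus $m\in\M$ and $\psi_m(X)>v$, a contradiction.

Since $\mathcal C$ is stable under decreasing coordinates, the claim implies $x-\eta(1,\dots,1)\in\mathcal C$. So there are finitely many $X_j\in L^\infty_0$ and $\theta_j>0$ such that
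\begin{equation}\label{eq:separated}
\psi_{p,t}(X)\le c+\sum_j\theta_j\psi_{p,t}(X_j)\quad\text{on }\Lambda,\qquad\text{where }c:=v+\eta-\sum_j\theta_j\rho(X_j).
\end{equation}
The point $(1,1)$ shows that $c\ge0$.

\emph{Step 3: Comparison with independent sums.} Define $\Gamma_p$ from these $X_j$ and $\theta_j$. We claim that, for $p<1$ in the support of $w$,
\begin{equation}\label{eq:ESGamma}
\ES_p(X)\le c+\eta+\Gamma_p.
\end{equation}
Fix $t>0$. If $t\,h(p)/p\le\|X\|_\infty$, there is $(p,t')\in\Lambda$ with $0\le(t'-t)h(p)/p\le\eta$. By \eqref{eq:chernoff}, \eqref{eq:separated} and monotonicity in $t$,
\[
\ES_p(X)\le c+\eta+\frac{t\,h(p)}p+\sum_j\theta_j\psi_{p,t}(X_j).
\]
If $t\,h(p)/p>\|X\|_\infty$, the same inequality is trivial, as all terms on the right are nonnegative. This proves \eqref{eq:ESGamma}.

Proposition \ref{pr:comparison} now gives, for every $p$ in the support of $w$,
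\[
\ES_p(bX/L)\le\delta(c+\eta)+\sum_kP(N=k)\ES_p(T_k/L).
\]
The case $p=1$ is trivial because all variables are centered. Integrate against $w$, and then use \eqref{eq:support} and \eqref{eq:tensor}:
\begin{align*}
\rho(bX/L)-\eta&\le\delta(c+\eta)+\sum_kP(N=k)\rho(T_k/L)\\
&\le\delta(c+\eta)+\sum_j\E[N_j]\rho(X_j)=\delta(v+2\eta).
\end{align*}
Let $\eta\downarrow0$ to complete the proof.\qed

\begin{proof}[Proof of Corollary \ref{co:transfer}]
Take $\delta=\epsilon/\kappa$ and $S=\sum_j\theta_jK_jf_j$, with $f_j$ centered. Theorem \ref{th:quant} and Proposition \ref{pr:psiBL} give
\[
\rho_\mu\big(\delta(1-\epsilon)S/L\big)\le\delta(\psi_\M)_\mu(S)\le\delta\sum_j\theta_j\rho_{\mu K_j}(f_j).
\]
Now apply Lemma \ref{le:duality}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
($1\Rightarrow4$) Take $\delta=1/(2\kappa)$ in \eqref{eq:quant} to obtain \eqref{eq:introrep}. Convexity gives $\rho(X)\le\rho(CX)$ for centered $X$ and $C\ge1$, so $\rho$ and $\psi_\M$ are equivalent.

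($4\Rightarrow3$) Let $C$ be the constant of equivalence. With $S$ as above, Proposition \ref{pr:psiBL} gives
\[
\rho_\mu(S/C^2)\le(\psi_\M)_\mu(S/C)\le\sum_j\theta_j(\psi_\M)_{\mu K_j}(f_j/C)\le\sum_j\theta_j\rho_{\mu K_j}(f_j).
\]
Apply Lemma \ref{le:duality} with $a=C^{-2}$ and $\delta=1$.

($3\Rightarrow2$) Shearer data are Brascamp--Lieb data.

($2\Rightarrow1$) Take $A_j=\{j\}$ and $\theta_j=1$. Lemma \ref{le:duality} gives \eqref{eq:tensor} with $L=1/a$.
\end{proof}

\begin{remark}
Finite mixtures of expected shortfalls and entropic risk measures would not suffice in Theorem \ref{th:main}. For centered $X$, taking $y=0$ in \eqref{eq:psi} gives $0\le\psi_{1/2,1}(X)\le\E\min(X^2,|X|)$. Suppose such a mixture is dominated by $\psi_{1/2,1}(C\,\cdot)$ on $L^\infty_0$. Letting $X$ shrink to zero shows that it gives no weight to $\ES_p$ for $p<1$. Taking $X=x(1_A-P(A))$, with $P(A)=x^{-2}$ and $x\to\infty$, shows that it has no entropic component. Only the expectation remains.
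\end{remark}

\section{Further tensorization inequalities}\label{se:further}

Even when $\rho$ does not tensorize, Proposition \ref{pr:comparison} reduces the sums arising from a Brascamp--Lieb datum to independent sums.

\begin{proposition}\label{pr:decoupling}
Fix a Brascamp--Lieb datum and functions $f_j\in B(E_j)$ centered under $\mu K_j$. Let $S=\sum_j\theta_jK_jf_j(\xi)$, where $\xi$ has law $\mu$, and let $X_j$ have the law of $f_j$ under $\mu K_j$. With $\delta$, $N$ and $T_k$ as in Proposition \ref{pr:comparison}, every law invariant risk measure satisfies
\[
\rho\big(\delta(1-\kappa\delta)S\big)\le\sum_kP(N=k)\rho(T_k).
\]
Moreover, $\delta(1-\kappa\delta)S$ precedes $T_N$ in the convex order, where $N$ is independent of the $T_k$.
\end{proposition}

\begin{proof}
By \eqref{eq:chernoff} and Proposition \ref{pr:psiBL}, we have $\ES_p(S)\le\Gamma_p$ for $p<1$. Hence
\[
\ES_p(\delta(1-\kappa\delta)S)\le\sum_kP(N=k)\ES_p(T_k)\le\ES_p(T_N)
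\]
for all $p$, where the second inequality is concavity in the law. The first claim follows from Theorem \ref{th:kusuoka}. The second follows because both variables are centered.
\end{proof}

For example, suppose the $X_j$ are functions of independent inputs, and each input is read by at most $l$ of them. Then we may take $\theta_j=1/l$. Exponential bounds for such sums were obtained in \cite{glss}. Proposition \ref{pr:decoupling} transfers to them, up to a universal rescaling, any bound on a convex moment of the corresponding randomly thinned independent sum.

We turn to nonlinear functions. As in \cite{weber,lacker}, let $\rho(X|\G)$ denote the value of $\rho$ at the conditional law of $X$ given $\G$. Recall that $\rho$ is \emph{weakly acceptance consistent} if $\rho(X|\G)\le0$ a.s.\ implies $\rho(X)\le0$. By cash additivity, this implies condition (W) below with $L'=1$.

\begin{theorem}\label{th:martingale}
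The following are equivalent:
\begin{enumerate}
\item There is $L''\ge1$ such that, for every filtration $(\F_i)_{i=0}^n$ and all bounded martingale differences $D_1,\dots,D_n$,
\[
\rho\Big(\frac1{L''}\sum_iD_i\Big)\le\sum_i\big\|\rho(D_i|\F_{i-1})\big\|_\infty.
\]
\item $\rho$ tensorizes, and there is $L'\ge1$ such that
\[
\rho(X/L')\le\|\rho(X|\G)\|_\infty\quad\text{whenever }X\in L^\infty,\ \E[X|\G]=0.\tag{W}
\]
\end{enumerate}
If $\rho$ is $L$-tensorizing and satisfies \textup{(W)}, one may take $L''=CLL'$ with $C$ universal.
\end{theorem}

The proof rests on the following lemma, proved in the appendix. Let $\mu_i^\omega$ be the conditional law of $D_i$ given $\F_{i-1}$. For a probability measure $Q\ll P$, define
\[
\sigma^\omega:=\mu_1^\omega*\cdots*\mu_n^\omega,\qquad\sigma_Q:=\int\sigma^\omega\,Q(d\omega).
\]
The law $\sigma_P$ is that of the decoupled tangent sum \cite{kw}. Here we allow the path to be drawn from a different measure.

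\begin{lemma}\label{le:domination}
There is a universal constant $C$ with the following property. For any bounded martingale differences $D_1,\dots,D_n$, there is $Q\ll P$ such that $\ES_p(\sum_iD_i)\le C\ES_p(\sigma_Q)$ for all $p\in(0,1]$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:martingale}]
($1\Rightarrow2$) Independent differences give \eqref{eq:tensor}. The case $n=1$ with $\F_0=\G$ gives (W).

($2\Rightarrow1$) Let $c=\sum_i\|\rho(D_i|\F_{i-1})\|_\infty$, and take $Q$ from Lemma \ref{le:domination}. Construct $(\omega',T)$ with law $Q(d\omega)\sigma^\omega(dx)$, and let $\G$ be generated by $\omega'$. Then $\E[T|\G]=0$. Since $Q\ll P$, \eqref{eq:tensor} gives $\rho(T/L\,|\,\G)\le c$ a.s. By Theorem \ref{th:kusuoka} and (W),
\[
\rho\Big(\frac1{CLL'}\sum_iD_i\Big)\le\rho\Big(\frac T{LL'}\Big)\le c.\qedhere
\]
\end{proof}

This gives the kind of inequality sought in \cite{lacker}. Let $\xi_i$ be independent, with values in Polish metric spaces $(E_i,d_i)$. Suppose that
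\[
\rho\big(\lambda(f(\xi_i)-\E f(\xi_i))\big)\le\gamma_i(\lambda)
\]
for all bounded $1$-Lipschitz $f$. Let $g$ be bounded and $1$-Lipschitz for the sum of the metrics. Given the past, its $i$th Doob martingale difference is a centered $1$-Lipschitz function of $\xi_i$. So, under condition (2) of the theorem,
\[
\rho\Big(\frac\lambda{L''}\big(g(\xi)-\E g(\xi)\big)\Big)\le\sum_i\gamma_i(\lambda).
\]

\section{Examples}\label{se:examples}

\subsection{Optimized certainty equivalents}

Let $F:[0,\infty)\to[0,\infty)$ be convex and superlinear, with $F(0)=0$. The optimized certainty equivalent associated with $\phi(x)=\sup_{z\ge0}(xz-F(|z-1|))$ induces the divergence
\[
\alpha(\nu|\mu)=\int F\left(\left|\frac{d\nu}{d\mu}-1\right|\right)d\mu\ \text{ for }\nu\ll\mu,\qquad\infty\text{ otherwise};
\]
see \cite[Section 5.2]{lacker}. Put $\Phi(u):=u\log(1+u)$.

\begin{proposition}\label{pr:OCE}
This divergence satisfies the equivalent conditions of Theorem \ref{th:main} if and only if there is $b\in(0,1]$ such that
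\begin{equation}\label{eq:criterion}
\frac{F(bu)}{\Phi(u)}\le\frac{F(v)}{\Phi(v)}\qquad\text{for all }0<u\le v.
\end{equation}
\end{proposition}

For example, $F(u)=u^q$ with $q>1$ qualifies if and only if $q\ge2$.

\begin{proof}
For a density $Z$ which is a function of independent variables $\xi_i$, write $D=Z-1$ and $D_i=\E[D|\xi_i]$. By Lemma \ref{le:duality}, tensorization means that, for some $a\in(0,1]$ and all such $Z$,
\begin{equation}\label{eq:Ftensor}
\sum_i\E F(a|D_i|)\le\E F(|D|).
\end{equation}
By convexity, a constant factor on the right side of \eqref{eq:criterion} can be absorbed into $b$.

Assume \eqref{eq:Ftensor}. For $u\le v\le1$, choose an odd $n$ with $v^2/(3u^2)\le n\le v^2/u^2$. Let the $\xi_i$ be symmetric signs and take $D=v\operatorname{sign}(\xi_1+\dots+\xi_n)$. Khintchine's inequality gives $|D_i|\ge v/(2\sqrt n)\ge u/2$. Hence $F(au/2)/u^2\le3F(v)/v^2$. As $\Phi(u)$ is comparable to $u^2$ on $(0,1]$, this proves \eqref{eq:criterion} in this range.

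For $1\le u\le v$, let $n\ge1$ be maximal with $(1+u)^n\le1+v$. Let the $\xi_i$ be Bernoulli with mean $1/(1+u)$, and take $Z=\prod_i(1+u)\xi_i$. Since $F(x)/x$ is nondecreasing, \eqref{eq:Ftensor} gives
\[
\frac{\log(1+v)}{2\log(1+u)}\cdot\frac{F(au)}{2u}\le\frac n{1+u}F(au)\le\E F(|D|)\le\frac{2F(v)}v.
\]
So \eqref{eq:criterion} holds in both ranges with a common $b$. For $u\le1\le v$, apply it to the pairs $(bu,b)$ and $(1,v)$ to get
\[
\frac{F(b^2u)}{\Phi(u)}\le\frac{F(b^2u)}{\Phi(bu)}\le\frac{F(b)}{\Phi(b)}\le\frac{\Phi(1)}{\Phi(b)}\cdot\frac{F(v)}{\Phi(v)}.
\]

Conversely, assume \eqref{eq:criterion}. The function $k(u):=\inf_{v\ge u}F(v)/\Phi(v)$ is nondecreasing, and $F(bu)\le k(u)\Phi(u)\le F(u)$. Decomposing $k$ into its level sets, it suffices to find a universal $a\le1/4$ such that
\begin{equation}\label{eq:levels}
\sum_i\E\big[\Phi(a|D_i|)1_{\{a|D_i|\in J\}}\big]\le\E\big[\Phi(|D|)1_{\{|D|\in J\}}\big]
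\end{equation}
for every half-line $J$ with left endpoint $s\ge0$.

Put $V=D1_{\{|D|\in J\}}$ and $V_i=\E[V|\xi_i]-\E V$. Then $|D_i-V_i|\le2s$. If $a|D_i|\in J$, then $|D_i|\ge4s$ and so $|D_i|\le2|V_i|$. The left side of \eqref{eq:levels} is thus at most $2a\sum_i\E\Phi(|V_i|)$.

Let $B(y,x)=y\log(y/x)-y+x$. This is comparable to $\Phi(|y-x|)$, uniformly over $y\ge0$ and $x\in[1,3]$. The variable $Y=2+V$ is positive and has mean in $[1,3]$. Superadditivity of entropy gives
\[
\sum_i\E B(\E[Y|\xi_i],\E Y)\le\E B(Y,\E Y)\le\E B(Y,2).
\]
Therefore $\sum_i\E\Phi(|V_i|)\le C\,\E\Phi(|V|)$ with $C$ universal, and \eqref{eq:levels} holds for small $a$.
\end{proof}

\subsection{A risk measure that violates Shearer's inequality}

The remaining examples use the following variables. For $\tau\in(0,1/4]$ and $e=1,2,\dots$, let $p_e=\tau^e$. Let $\xi_e$ be independent Bernoulli variables with means $p_e$, and set $Y_e=p_e^{-1/2}(\xi_e-p_e)$. Then
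\begin{equation}\label{eq:Ye}
\ES_p(Y_e)\le p_e^{-1/2}\min(1,p_e/p).
\end{equation}

\begin{proposition}\label{pr:sharp}
Let $0<\epsilon<1/4$ and $4\epsilon<\delta\le1$. There are a $1$-tensorizing law invariant risk measure, a Shearer datum, and a measure $\nu$ such that
\[
\delta\sum_j\theta_j\alpha(\nu_{1-\epsilon}K_j|\mu K_j)>\alpha(\nu|\mu).
\]
This risk measure is not of the form $\psi_\M$.
\end{proposition}

\begin{proof}
Label the edges of the complete graph on $n$ vertices by $e=1,\dots,\binom n2$. Let $X_j=\sum_{e\ni j}Y_e$ and $\theta_j=1/2$. This comes from a Shearer datum, and $S:=\sum_j\theta_jX_j=\sum_eY_e$. Form $T_k$ from the $X_j$ as before, and write $|k|=\sum_jk_j$.

Call a pair $(c,N)$ \emph{admissible} for $X$ if $c\in\R$, $N$ is a finitely valued random multi-index, and
\[
\ES_p(X)\le c+\sum_kP(N=k)\ES_p(T_k)\qquad\text{for all }p\in(0,1].
\]
Taking $p=1$ shows that $c\ge\E X$. Let $\rho(X)$ be the infimum of $c+\E|N|$ over admissible pairs. This is a law invariant risk measure, with convexity obtained by mixing the laws of $N$. Also $\rho(X_j)\le1$.

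To check that $\rho$ is $1$-tensorizing, let $X$ and $X'$ be independent, with admissible pairs $(c,N)$ and $(c',N')$. Take $N$ and $N'$ independent. Let $q_k$ be the quantile function of $T_k$, and let $V$ and $V'$ be independent uniform variables. By \eqref{eq:ESformulas}, $X$ precedes $c+\sum_kP(N=k)q_k(V)$ in the increasing convex order, and similarly for $X'$. This order is stable under independent sums, so $X+X'$ precedes
\[
c+c'+\sum_{k,k'}P(N=k)P(N'=k')\big(q_k(V)+q_{k'}(V')\big).
\]
The last bracket has the law of $T_{k+k'}$. By sublinearity of $\ES_p$, the pair $(c+c',N+N')$ is admissible for $X+X'$. Hence $\rho(X+X')\le\rho(X)+\rho(X')$.

Now consider the sublinear functional $G(X):=\sum_ep_e^{1/2}\ES_{p_e}(X)$. Below, $o(1)$ refers to $\tau\downarrow0$ with $n$ fixed, and is uniform in $k$. Testing with $U=\xi_e$ gives $G(S)\ge\binom n2-o(1)$.

By \eqref{eq:Ye}, $p_e^{1/2}\ES_{p_e}(Y_{e'})\le\sqrt\tau$ for $e'\ne e$. If $B$ is binomial with parameters $l\le\tau^{-1/3}$ and $p_e$, then
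\[
\ES_{p_e}(B)\le1+p_e^{-1}\E(B-1)^+\le1+l^2p_e\le1+\tau^{1/3}.
\]
Split the copies of $Y_e$ occurring in $T_k$ into blocks of size at most $\lfloor\tau^{-1/3}\rfloor$. By subadditivity, $G(T_k)$ exceeds the number of edges meeting the support of $k$ by at most $o(1)|k|$. That number of edges is at most $\Theta(|k|)$, where
\[
\Theta(x):=\max_{0\le y\le x}\big(y(n-\tfrac12)-\tfrac12y^2\big)
\]
is concave and nondecreasing.

Suppose $\rho(\delta(1-\epsilon)S)\le\delta n/2$ for arbitrarily small $\tau$. Choose admissible pairs with $c\ge0$ and $c+\E|N|\le\delta n/2+\tau$. Multiply the admissibility inequality at $p_e$ by $p_e^{1/2}$ and sum over $e$. By Jensen's inequality, letting $\tau\downarrow0$ gives
\[
\delta(1-\epsilon)\binom n2\le\Theta(\delta n/2)=\frac{\delta n}2\Big(n-\frac12\Big)-\frac{\delta^2n^2}8.
\]
As $\delta>4\epsilon$, this is false for large $n$. So, for suitable $n$ and $\tau$,
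\[
\rho(\delta(1-\epsilon)S)>\delta n/2\ge\delta\sum_j\theta_j\rho(X_j).
\]
Lemma \ref{le:duality} gives the first claim. The second follows from Proposition \ref{pr:psiBL} and the inequality $\rho(\delta(1-\epsilon)S)\le\delta\rho(S)$.
\end{proof}

\subsection{Coherent risk measures}

If $\rho$ is coherent, then it is $1$-tensorizing, and letting $\delta\downarrow0$ in \eqref{eq:quant} gives $\rho=\psi_\M$ exactly. However, (W) may fail. Take
\[
\rho(X)=\int_0^1\ES_p(X)\,\frac{dp}{2\sqrt p}
\]
and $\tau=1/4$. Then \eqref{eq:Ye} gives $\rho(Y_e)\le2$ for all $e$. Let $X=Y_J$, where $J$ is independent of the $Y_e$ and uniform on $\{1,\dots,l\}$. For $e\le l$ and $p\in(p_e/(4l),p_e/l]$, we have $\ES_p(X)\ge p_e^{-1/2}/2$. These intervals are disjoint, so $\rho(X)\ge\sqrt l/4$, while $\rho(X|\sigma(J))\le2$. Thus (W) cannot be omitted from Theorem \ref{th:martingale}.

\appendix

\section{Proof of Lemma \ref{le:domination}}

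Write $S=\sum_iD_i$, and let $C$ denote universal constants. For a centered law, $p\mapsto p\ES_p$ is concave and vanishes at $0$ and $1$. Hence
\begin{equation}\label{eq:doubling}
p'\ES_{p'}\le2p\ES_p\qquad\text{for }0<p'\le p\le1/2.
\end{equation}
The main task is to show that, for each $p\le1/2$, there is $Q_p\ll P$ with
\begin{equation}\label{eq:onelevel}
\ES_p(S)\le C\ES_p(\sigma_P)+C\ES_q(\sigma_{Q_p}),\qquad q:=\sqrt p/4.
\end{equation}

Let $r$ and $s$ be as in Lemma \ref{le:tail}, and let $U$ attain $\ES_p(S)$. Define
\[
\Lambda_i:=\tfrac12\E[1+U/p\,|\,\F_i]\in[1/2,1/p],\qquad Z_i:=\Lambda_i/\Lambda_{i-1},\qquad e_i:=\E[Z_i\log Z_i\,|\,\F_{i-1}].
\]
Let $\E'$ denote expectation under $P':=\Lambda_nP$. For every $k$,
\begin{equation}\label{eq:budget}
\E'\Big[\sum_{i>k}e_i\,\Big|\,\F_k\Big]=\E'[\log(\Lambda_n/\Lambda_k)\,|\,\F_k]\le\log(2/p)\le2r.
\end{equation}
We have $\frac12\ES_p(S)=\E[\Lambda_nS]=A+B$, where
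\[
A:=\sum_i\E[\Lambda_{i-1}(Z_i\wedge s)D_i],\qquad B:=\sum_i\E[V_iD_i],\qquad V_i:=\Lambda_{i-1}(Z_i-s)^+.
\]

\textbf{The term $A$.} We have $A=\E'\sum_ia_i$, with $a_i=\E[(Z_i\wedge s)D_i|\F_{i-1}]$. Work under the conditional law given $\F_{i-1}$, and put $Z_i'=Z_i\wedge s+\E(Z_i-s)^+$. This is a density bounded by $2s$, and $a_i=\E[Z_i'D_i]$.

Both $\log Z_i'$ and the centered variable $Z_i-Z_i'$ are nondecreasing functions of $Z_i$. Convexity of $z\log z$ and the association inequality therefore give $\Ent(Z_i')\le e_i$. Next, $qZ_i'\le1/2$, and on $(0,1/2]$ the second derivative of $d(\cdot|q)$ is at most $2/u$. It follows that $I(qZ_i')\le2qe_i$. By \eqref{eq:psidual},
\[
a_i\le\psi_{q,t}(\mu_i^\omega)+2te_i\qquad\text{for all }t>0.
\]

Let $\bar e=\sum_ie_i$. Since $h(q)/q\ge r/2$, we obtain $\sum_ia_i\le(1+4\bar e/r)\Gamma_q$, where $\Gamma_q$ is formed from the laws $\mu_i^\omega$ with unit weights. Apply Proposition \ref{pr:comparison} with Bernoulli entries and $\delta=1/(2\kappa)$. Deleting independent centered summands does not increase $\ES_q$, so $\Gamma_q\le4\kappa\ES_q(\sigma^\omega)$.

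By \eqref{eq:budget}, $\E'[1+4\bar e/r]\le9$. Let $Q_p$ be the probability measure proportional to $(1+4\bar e/r)P'$. Concavity in the law gives
\[
A\le36\kappa\int\ES_q(\sigma^\omega)\,Q_p(d\omega)\le36\kappa\ES_q(\sigma_{Q_p}).
\]

\textbf{The term $B$.} Lemma \ref{le:tail} and \eqref{eq:budget} give $\E[\sum_{i>k}V_i|\F_k]\le27\Lambda_k$. Since also $V_k\le1/p$,
\[
\E\sum_iV_i\le27,\qquad\E\Big[\sum_{i\ge k}V_i\,\Big|\,\F_k\Big]\le\frac{28}p.
\]
Conditioning on the first index at which $D_i>x$, we get, for every $y\ge0$,
\begin{equation}\label{eq:Bbound}
B\le27y+\int_y^\infty\E\sum_iV_i1_{\{D_i>x\}}\,dx\le27y+\frac{28}p\int_y^\infty P(\max_iD_i>x)\,dx.
\end{equation}
Put $\pi_i=\mu_i^\omega((x,\infty))$. The usual stopping argument for tangent sequences \cite{kw} gives
\begin{equation}\label{eq:maximal}
P(\max_iD_i>x)\le P\Big(\sum_i\pi_i>1\Big)+\E\sum_i\pi_i1_{\{\pi_1+\dots+\pi_i\le1\}}\le2\,\E\Big[1\wedge\sum_i\pi_i\Big].
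\end{equation}

We claim that, for independent centered bounded $X_i$ with sum $T$, and for $y\ge0$,
\begin{equation}\label{eq:levy}
\int_y^\infty\Big(1\wedge\sum_iP(X_i>x)\Big)\,dx\le2\,\E(2T-y)^+.
\end{equation}
Let $y'\ge y$ be the smallest level with $\sum_iP(X_i>y')\le1/2$. Using independent randomization, choose events $A_i$ with $\{X_i>y'\}\subset A_i\subset\{X_i\ge y'\}$ and $\sum_iP(A_i)\le1/2$, with equality if $y'>y$. The pairs $(X_i,1_{A_i})$ may be taken independent. The left side of \eqref{eq:levy} is at most
\[
y'-y+\sum_i\E(X_i-y')^+\le2\sum_i\E[(X_i-y)1_{A_i}].
\]
For the union $A_*=\bigcup_iA_i$, centering and independence give
\[
\E[X_i1_{A_*}]=\E[X_i1_{A_i}]\prod_{k\ne i}P(A_k^c)\ge\tfrac12\E[X_i1_{A_i}].
\]
Thus $\sum_i\E[(X_i-y)1_{A_i}]\le\E[(2T-y)1_{A_*}]$, which proves \eqref{eq:levy}.

Apply \eqref{eq:levy} to the laws $\mu_i^\omega$ for each $\omega$, and combine it with \eqref{eq:Bbound} and \eqref{eq:maximal}. With $T$ now having law $\sigma_P$,
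\[
B\le27y+\frac{112}p\E(2T-y)^+.
\]
Take $y=2\ES_p(T)\ge0$. The event $\{2T>y\}$ has probability at most $p$, so \eqref{eq:doubling} gives $\E(2T-y)^+\le4p\ES_p(T)$. Hence $B\le C\ES_p(\sigma_P)$, and \eqref{eq:onelevel} follows.

\textbf{All levels at once.} For $k\ge1$ let $p_k=4^{-k}$. Let $Q_k^+$ and $Q_k^-$ be the measures given by \eqref{eq:onelevel} at level $p_k$, for $S$ and $-S$ respectively. Set
\[
Q:=\frac12P+\frac14\sum_{k\ge1}2^{-k}(Q_k^++Q_k^-).
\]
If two laws satisfy $\sigma\ge w\sigma'$ for some $w\in(0,1]$, then $\ES_u(\sigma')\le\ES_{wu}(\sigma)$, as one sees by supporting $U$ on the component $\sigma'$. So both expected shortfalls on the right side of \eqref{eq:onelevel}, at $p=p_k$, are at most $\ES_{p_k/16}(\sigma_Q)$.

Given $p\le1/2$, choose $k\ge1$ with $p_k\le p\le4p_k$. Monotonicity and \eqref{eq:doubling} give
\[
\ES_p(S)\le\ES_{p_k}(S)\le C\ES_{p/64}(\sigma_Q)\le128C\ES_p(\sigma_Q).
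\]
The same argument applies to $-S$, and \eqref{eq:reflection} then covers $1/2<p<1$. At $p=1$ both sides vanish.\qed

\end{document}
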